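# Imputation by Mahalanobis depth can invent linear relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated imputation by Mahalanobis depth is a descent method for the determinant of the completed covariance matrix. We study its fixed points in the large-sample limit, when each of $d$ variables is missing completely at random, independently, with probability $p\le1/2$. For white noise (identity covariance) there are two sharp thresholds. The correct imputation ceases to be the only fixed point at $pd=2\log d-2\log\log d+O(1)$. It ceases to minimize the determinant at $p=(1+o(1))/\sqrt d$. For $p\ge(1+\varepsilon)/\sqrt d$, large $d$ and any nonsingular covariance matrix, every minimizer creates on the order of $pd$ spurious, nearly exact linear relations. Its mean squared error per imputed entry is at least a constant multiple of $\{d/(p\log(2p^2d))\}^{1/3}$ times the smallest eigenvalue of the covariance matrix. For white noise in this range with $p\log d\to0$, we find the least error of near-minimizers together with its leading constant.

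## 1 Introduction

A simple way to complete a data set is to regress each variable on the others, replace its missing entries by the fitted values, and repeat. The idea goes back to Buck (1960); see also Beale and Little (1975). Mozharovskyi, Josse and Husson (2020), henceforth MJH, place it in a general scheme that moves each incomplete row to its deepest admissible position. With the Mahalanobis depth, the scheme decreases the determinant of the completed covariance matrix. Its fixed points are stationary points of this determinant, and are also fixed under iterated regression and regularized PCA (their Proposition 1 and Theorem 3).

The consistency results of MJH concern one incomplete row or one incomplete column, whereas most of their experiments delete entries throughout the data matrix. Two extensions of the theory suggest themselves. One may hope that every fixed point imputes well, as in their one-column theorem. Failing that, one may hope that the fixed point with the smallest determinant does. We locate the missing rates at which these two statements fail.

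Some difficulties are already known. Minimizing the determinant amounts to maximizing the Gaussian likelihood jointly over parameters and missing values. Little and Rubin (1983), in the closest earlier work, showed that joint maximization is generally inconsistent for the parameters. Recent accounts stress that imputation by prediction distorts distributions even when its squared error is small (van Buuren, 2026; Näf, 2026). Resheff and Weinshall (2015) report numerical divergence of a related regression scheme. Our results concern the prediction error itself, including the case of uncorrelated variables, where an exactly unbiased fixed point exists. We know of no earlier thresholds in terms of the dimension for this procedure.

An example shows the mechanism. Draw rows from $\mathcal N(0,I_d)$ and delete each entry with probability $p$. The oracle imputes zeros, which gives the covariance determinant $(1-p)^d$. Suppose instead that the $m\ge1$ missing entries of a row all receive the value that makes the row sum to zero. Only complete rows then have a nonzero sum, and the determinant becomes

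$$
(1-p)^d\Bigl(1+\frac{d}{d-1}\bigl(\mathbb E[1/m;\,m\ge1]-p\bigr)\Bigr)^{d-1}.
$$

The invented constraint beats the oracle whenever $\mathbb E[1/m;\,m\ge1]<p$, that is, roughly when $p^2d>1$. This already happens with 25 variables and 25% of entries missing. We prove that asymptotically no completion beats the oracle earlier. Beyond that point, the minimizers impose many such constraints at once.

Section 2 sets up the population problem and links it to samples. Section 3 states the thresholds and the error bounds, and Section 4 discusses their scope. All proofs are in the supplementary materials.

## 2 Imputation by determinant minimization

### 2.1 The population iteration

Let $X\in\mathbb R^d$, $d\ge2$, have a nonsingular covariance matrix $\Sigma$. The method is translation equivariant, so we take $\mathbb EX=0$. The set $M$ of missing coordinates is independent of $X$ and contains each index independently with probability $p\in(0,1/2]$. Write

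$$O=\{1,\dots,d\}\setminus M,\qquad q=1-p,\qquad k=pd.$$

For a positive definite matrix $S$, let $G_M$ be $(S_{OO})^{-1}$ padded with zeros, and let $A_M=SG_M$. Then

$$
z^\top G_Mz=\min\{y^\top S^{-1}y:\ y_O=z_O\},\tag{1}
$$

and the minimum is attained only at $y=A_Mz$. Thus $A_MX$ is the completion of maximal Mahalanobis depth with respect to $S$.

**Definition 1.** The *completed covariance*, the *risk* per missing entry and the *determinant criterion* of $S$ are

$$
T(S)=\mathbb E[A_M\Sigma A_M^\top],\qquad R(S)=\frac1k\,\mathbb E\|A_MX-X\|^2,\qquad F(S)=\log\det S+\mathbb E\operatorname{tr}(G_M\Sigma)-d.
$$

We call $S$ a *fixed point* if $T(S)=S$.

The map $S\mapsto T(S)$ is the population form of Algorithm 1 of MJH with the Mahalanobis depth. Neither $T$ nor $R$ changes when $S$ is multiplied by a positive number. For comparison, imputation by the unconditional mean has risk $\operatorname{tr}\Sigma/d$.

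**Proposition 1 (Descent).** *We have $F(T(S))\le\log\det T(S)\le F(S)$. The minimum of $F$ is attained. The fixed points are exactly the stationary points of $F$, and they satisfy $F(S)=\log\det S$.*

To count the relations created by an imputation, we compare variances before and after it.

**Definition 2.** Let $\tau_1\le\dots\le\tau_d$ be the eigenvalues of $\Sigma^{-1/2}T(S)\Sigma^{-1/2}$. The *number of spurious relations* is $\nu(S)=\#\{j:\tau_j\le d^{-4}\}$.

### 2.2 Large samples

Consider $n$ independent copies of $(X,M)$. For a completion of this sample, let $\mu_n$ and $S_n$ be its mean and covariance matrix, with divisor $n$. The completion is a *sample fixed point* if every row has maximal Mahalanobis depth with respect to $(\mu_n,S_n)$, given its observed entries.

**Proposition 2 (From samples to the population).** *Fix $d$, $p$ and the law of $X$. Almost surely, for all large $n$, completions minimizing $\det S_n$ exist and are sample fixed points. Along any sequence of them, $\mu_n\to0$ and $S_n$ approaches the set of minimizers of $F$. Every subsequential limit of their mean squared error per missing entry equals $R(S)$ for some minimizer $S$.*

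The statements below about minimizers therefore describe errors that remain with unlimited data.

## 3 How much missingness is too much?

### 3.1 When is the fixed point unique?

For $\Sigma=I$, the matrix $qI$ is a fixed point for every $p$. It imputes zeros and has risk 1. If $X$ is elliptical, this is the conditional mean imputation. Whether there are other fixed points depends on how the proportion $q^d$ of complete rows compares with $p^2$.

**Theorem 1 (Uniqueness threshold).** *Let $\Sigma=I$.*

*(a) If $q^d\ge300p^2$, then $qI$ is the only fixed point. Moreover, almost surely, every sequence of sample fixed points satisfies $(\mu_n,S_n)\to(0,qI)$.*

*(b) If $q^d\le p^2/100$, then $T$ has at least $2^{d-1}$ other fixed points. They can be chosen so that, as $p\to0$, their risk is at least $1+(1-o(1))/(p^2d)$.*

Both boundaries have the form

$$pd=2\log d-2\log\log d+O(1).$$

Part (a) extends the consistency of all fixed points to white noise with missing values in every column. At the boundary in (b), there are already fixed points with risk at least $(1-o(1))\,d/(4\log^2d)$.

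### 3.2 Does the smallest determinant help?

Among several fixed points, it is natural to keep the one with the best value of the criterion. The next theorem is our main result. It makes no assumption on the correlation structure.

**Theorem 2 (Failure of determinant minimization).** *For every $\varepsilon>0$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$, let $\Sigma$ be nonsingular, let*

$$\frac{1+\varepsilon}{\sqrt d}\le p\le\frac12,$$

*and put $\ell=\log(2p^2d)$. Then every $S$ with $F(S)\le\min F+cd$ satisfies*

$$
\nu(S)\ge\max\bigl\{ck,\ k-C(kd\ell)^{1/3}\bigr\},\qquad
R(S)\ge c\,\lambda_{\min}(\Sigma)\Bigl(\frac{d}{p\,\ell}\Bigr)^{1/3}.
$$

Suppose that $\Sigma$ has bounded condition number. When $p=2/\sqrt d$, the minimizers are worse than mean imputation by a factor of order at least $\sqrt d$, although the missing rate tends to zero. For fixed $p$, the factor is of order at least $(d/\log d)^{1/3}$.

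The large error comes from overfitting within rows. A typical row has about $k$ free entries, and it must satisfy $\nu$ linear constraints. Each constraint reduces the determinant greatly, because only the rare rows with too few free entries violate it. Solving the constraints requires large imputed values, and these raise the determinant much less.

### 3.3 Sharp constants for white noise

Let $\mathrm{KL}(a\|p)=a\log(a/p)+(1-a)\log\{(1-a)/q\}$. For $p^2d>1$, define $\rho\in(0,1)$ and $\Phi_*$ by

$$
k(1-\rho)\,\mathrm{KL}(\rho p\|p)=1,\qquad
\Phi_*=kd\int_0^\rho\mathrm{KL}(up\|p)\,du+d\log(1-\rho).\tag{2}
$$

**Theorem 3 (Optimality threshold).** *Let $\Sigma=I$ and $0<\varepsilon<1$.*

*(a) For all large $d$ and all $p\le(1-\varepsilon)/\sqrt d$, the only minimizer of $F$ is $qI$.*

*(b) Let $d\to\infty$ with $p\ge(1+\varepsilon)/\sqrt d$ and $p\log d\to0$. Then $\min F=-\Phi_*+o(d)$. Every sequence with $F(S)\le\min F+o(d)$ satisfies*

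$$
\nu(S)\ge(1-o(1))\rho k,\qquad R(S)\ge(1-o(1))\frac{\rho}{p(1-\rho)}.
$$

*Some such sequence attains the risk bound up to a factor $1+o(1)$.*

Part (a) shows that the threshold in Theorem 2 cannot be lowered, even by a constant factor. In part (b), if $p\sqrt d\to a\in(1,\infty)$, then $\rho$ tends to the root of

$$a^2(1-\rho)(1-\rho+\rho\log\rho)=1,$$

and the least risk of near-minimizers has exact order $\sqrt d$. If $p\sqrt d\to\infty$, then $1-\rho\sim(2/(p^2d))^{1/3}$, and this risk is asymptotic to $(d/(2p))^{1/3}$. In particular, the exponent $1/3$ in Theorem 2 is optimal.

## 4 Conclusions

On white noise, imputation by Mahalanobis depth has three regimes. Below about $2\log d/d$, the correct fixed point is the only one. Between that rate and $1/\sqrt d$, spurious fixed points exist, but the determinant still identifies the correct one. Above $1/\sqrt d$, the determinant prefers imputations whose error grows polynomially with the dimension, and this holds for every well-conditioned covariance matrix.

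These results concern the fixed points and the criterion. They do not show that the algorithm reaches a bad solution when started from mean imputation. On white noise that start is $qI$ itself. It is locally attracting for $p<1/2$, because the derivative of $T$ there removes diagonal perturbations and multiplies off-diagonal ones by $2p$. A guarantee covering all missing rates must therefore use more than the fixed-point equation and the value of the determinant, for instance the initialization. Restarting the algorithm and keeping the smallest determinant is unsafe.

Three questions remain open. We have not shown that the population fixed points of Theorem 1(b) persist in finite samples. The matching upper bound on the risk is proved for near-minimizers, but not for exact minimizers. For fixed $p$, we do not know whether the logarithm in Theorem 2 is needed.

---

# Supplementary materials

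Throughout, $\Theta=S^{-1}$, $m=|M|$ and $b_j=\mathbb P(m<j)$. We write $\mathbb R^M$ for the vectors supported on $M$, and $\psi(x)=x-1-\log x\ge0$. By (1), $G_M\preceq\Theta$ and $G_M$ decreases as $M$ grows. Asymptotic estimates in $d$ are uniform in $p$, $\Sigma$ and $S$ within the stated ranges.

## 1 Auxiliary results

**Lemma 1 (Variance that survives imputation).** *For every $S$ and $j$,*

$$\tau_1+\dots+\tau_j\ge\mathbb E(j-m)_+=b_1+\dots+b_j.$$

*Consequently $\tau_j\ge\max(b_j/d,\,1-k/j)$, $\ \nu(S)<k+1$, and $\sum_j1/\tau_j\le B:=\sum_j1/b_j$.*

*Proof.* For $u\in\mathbb R^O$ we have $A_M^\top u=u$. Hence the quadratic form of $\Sigma^{-1/2}A_M\Sigma A_M^\top\Sigma^{-1/2}$ equals the squared norm on $\Sigma^{1/2}\mathbb R^O$. Any $j$-dimensional subspace meets this space in dimension at least $j-m$, so the trace of the form on that subspace is at least $(j-m)_+$. Take expectations, using the span of the first $j$ eigenvectors.

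The bounds on $\tau_j$ and $\nu$ follow from $j\tau_j\ge\tau_1+\dots+\tau_j$. Finally, $1/\tau_j-1/b_j\le(b_j-\tau_j)/\tau_j^2$ by convexity. The sum of the right-hand sides is nonpositive by Abel summation. ∎

The next proof adapts the leverage argument of Mourtada (2022, Corollary 1) to independent deletions.

**Lemma 2 (Relations force errors).** *If $\nu=\nu(S)\ge2$, then*

$$R(S)\ge\lambda_{\min}(\Sigma)\Bigl(\frac qp\cdot\frac{\nu-2}{k-\nu+2}-\frac1k\Bigr).$$

*Proof.* Rescale $X$ so that $\lambda_{\min}(\Sigma)=1$, and put $\gamma=d^{-3}$. Let $V$ be $\Sigma^{-1/2}$ times the $d\times\nu$ matrix of orthonormal eigenvectors for $\tau_1,\dots,\tau_\nu$. Then

$$V^\top\Sigma V=I,\qquad V^\top V\preceq I,\qquad\mathbb E\|V^\top A_MX\|^2\le\gamma.$$

Let $v_i^\top$ be the rows of $V$, and let $W_M=\sum_{i\in M}v_iv_i^\top$. The error $e=X-A_MX$ lies in $\mathbb R^M$. Minimizing over all such vectors gives

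$$\|e\|^2+\gamma^{-1}\|V^\top X-V^\top e\|^2\ge X^\top V(W_M+\gamma I)^{-1}V^\top X.$$

Hence $kR(S)+1\ge h:=\mathbb E\operatorname{tr}(W_M+\gamma I)^{-1}$.

Put $h_i=v_i^\top(W_{M\setminus i}+\gamma I)^{-1}v_i$, which is independent of the event $\{i\in M\}$, and $\bar h=d^{-1}\sum_i\mathbb Eh_i$. Since $\sum_{i\in O}v_iv_i^\top\preceq I$, we have $h\ge qd\,\bar h$. The Sherman–Morrison formula and Jensen's inequality give

$$\nu-\gamma h=\mathbb E\operatorname{tr}\{W_M(W_M+\gamma I)^{-1}\}=p\sum_i\mathbb E\frac{h_i}{1+h_i}\le\frac{k\bar h}{1+\bar h}.$$

If $\gamma h\le1$, it follows that $h\ge qd(\nu-2)/(k-\nu+2)$. If $h>d^3$, the same bound holds because $k-\nu+2>1$. ∎

**Binomial estimates.** Let $L$ be the piecewise linear function with $L(0)=0$ and $L(j)-L(j-1)=\log(1/b_j)$. It is concave and nondecreasing, with slope at most $d\log(1/q)\le2k$.

On $[0,k]$, the function $g(x)=d\,\mathrm{KL}(x/d\|p)$ is decreasing and at most $2k$. The inequalities $g''\ge1/k$, $\mathrm{KL}\le\chi^2$ and $\log y\ge1-1/y$ give

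$$
\frac{(k-x)^2}{2k}\le g(x)\le\frac{2(k-x)^2}{k},\qquad g(uk)\ge k(1-u+u\log u).\tag{3}
$$

For integers $0\le j\le k$, the standard binomial bounds are $e^{-g(j)}/(d+1)\le\mathbb P(m\le j)\le e^{-g(j)}$. Therefore

$$
L(x)=\int_0^xg+O(k\log d),\qquad0\le x\le k.\tag{4}
$$

Now assume $p\ge(1+\varepsilon)/\sqrt d$, so that $k^2\ge(1+\varepsilon)^2d$. Define

$$\Phi(x)=\int_0^xg+d\log(1-x/k).$$

This function is strictly concave. Its maximizer $x_*$ solves $(k-x_*)g(x_*)=d$, so $x_*=\rho k$ and $\Phi(x_*)=\Phi_*$ in the notation of (2). Put $\Delta=k-x_*$. There is a constant $\kappa=\kappa(\varepsilon)>0$ such that

$$
kd/2\le\Delta^3\le2kd,\qquad\Phi_*\ge\kappa k^2,\qquad x_*\ge\kappa k/2.\tag{5}
$$

The first statement follows from (3). For the second, (3) gives

$$\Phi(uk)/k^2\ge\int_0^u(1-v+v\log v)\,dv+(1+\varepsilon)^{-2}\log(1-u),$$

which is positive for small $u$. The third follows from $\Phi_*\le2kx_*$.

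**Lemma 3 (Random relations).** *If $p\ge(1+\varepsilon)/\sqrt d$, then for every $\Sigma$ there is an $S$ with*

$$F(S)\le\log\det\Sigma-\Phi_*+O(k\log d)+o(d),\qquad\sum_j\tau_j\le(1+o(1))\frac{d+k}{1-\rho}.$$

*Proof.* Put $r=\lfloor x_*\rfloor$. Define $\omega(m)=1+r/(m-r-1)$ for $m\ge r+2$, and $\omega(m)=d$ otherwise. Let $\bar\omega=\mathbb E\omega(m)$.

By (5) and $d\ge2k$, we have $\Delta\ge k^{2/3}$. Chernoff's bound gives $m\ge k-2\sqrt{k\log d}=k-o(\Delta)$ outside an event of probability $d^{-2}$. Since $1\le\omega\le d$,

$$1\le\bar\omega\le(1+o(1))\,k/\Delta=(1+o(1))/(1-\rho).$$

Let $U$ be a uniformly random orthogonal matrix, and set

$$\Theta=\Sigma^{-1/2}U\Lambda U^\top\Sigma^{-1/2},\qquad\Lambda=\operatorname{diag}(\lambda_l),\qquad\lambda_l=\frac1{\bar\omega}+\frac{\mathbf 1\{l\le r\}}{d\,b_{l+2}}.$$

By (1), $\operatorname{tr}(G_M\Sigma)=\sum_l\min_w\|\Lambda^{1/2}(e_l-w)\|^2$, where $w$ ranges over $U^\top\Sigma^{-1/2}\mathbb R^M$. Given $M$, this subspace is distributed as the range of a standard Gaussian $d\times m$ matrix $\Omega$.

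We follow Halko, Martinsson and Tropp (2011, Theorem 10.5). For $1\le j\le m-2$, let $\Omega_1$ consist of the first $j$ rows of $\Omega$. Choose $w=\Omega\Omega_1^+e_l$ for $l\le j$, and $w=0$ otherwise. Since $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I/(m-j-1)$,

$$\mathbb E_U\operatorname{tr}(G_M\Sigma)\le\Bigl(1+\frac j{m-j-1}\Bigr)\sum_{l>j}\lambda_l.$$

For $j=0$, the bound holds for every $m$ with prefactor 1.

Use $j=r$ when $m\ge r+2$, and $j=(m-2)_+$ otherwise. In the second case the prefactor is at most $d$. Averaging over $M$ yields

$$\mathbb E_U\mathbb E\operatorname{tr}(G_M\Sigma)\le d+\sum_{l\le r}\frac{\mathbb P(m\le l+1)}{b_{l+2}}=d+r.$$

Fix $U$ with $\mathbb E\operatorname{tr}(G_M\Sigma)\le d+r$. Then

$$F(S)-\log\det\Sigma\le\sum_{l\le r}\log(d\,b_{l+2})+d\log\bar\omega+r\le-L(r)+d\log\bar\omega+O(k\log d),$$

because shifting the index by two costs at most $4k$. Now (4) proves the first claim.

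For the second, $A_M^\top\Theta A_M=G_M$ gives $\operatorname{tr}(\Theta T(S))\le d+r$, and we have $\Theta\succeq\Sigma^{-1}/\bar\omega$. ∎

The last two lemmas bound $F$ from below for white noise. Let $C_M=(\Theta_{MM})^{-1}$, the conditional covariance of the missing coordinates under $\mathcal N(0,S)$. Denote its diagonal entries by $\sigma_i^2(M)$ and its correlation matrix by $K_M$. Put

$$\Gamma_M=\sum_{i\in M}\psi\bigl(q/\sigma_i^2(M)\bigr).$$

Couple all missing rates by $M_t=\{i:U_i\le t\}$, where the $U_i$ are independent and uniform on $[0,1]$, and $M=M_p$. Empty determinants equal 1.

Integrating over the missing rate is an idea borrowed from the area theorem for erasure channels (Ashikhmin, Kramer and ten Brink, 2004).

**Lemma 4 (Integrating over the missing rate).** *For $\Sigma=I$ and every $S$,*

$$F(S)-d\log q\ge\frac1p\,\mathbb E\Gamma_M+\mathbb E\log\det K_M+J,\qquad J=\int_p^1\frac{1-t}{t^2}\,\mathbb E\|K_{M_t}-I\|_F^2\,dt.$$

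*Proof.* The function $f(t)=\mathbb E\log\det\Theta_{M_tM_t}$ is a polynomial. By Jacobi's identity for complementary minors, deleting $i$ from $M$ multiplies $\det\Theta_{MM}$ by $\sigma_i^2$. Deleting $i$ and $j$ multiplies it by $\sigma_i^2\sigma_j^2(1-(K_M)_{ij}^2)$. The derivatives of $f$ are sums of expected first and second differences, so

$$f'(t)=-\frac1t\,\mathbb E\sum_{i\in M_t}\log\sigma_i^2(M_t),\qquad f''(t)=\frac1{t^2}\,\mathbb E\sum_{i,j\in M_t,\ i\ne j}\log\bigl(1-(K_{M_t})_{ij}^2\bigr).$$

In particular, $f(p)-pf'(p)=-\mathbb E\log\det K_M$. Taylor's formula gives

$$\log\det S=-f(1)=\mathbb E\log\det K_M-f'(p)-\int_p^1(1-t)f''(t)\,dt.$$

For $i\in O$ we have $(G_M)_{ii}=1/\sigma_i^2(M\cup i)$. Thus $\mathbb E\operatorname{tr}G_M=p^{-1}\mathbb E\sum_{i\in M}q/\sigma_i^2(M)$, and

$$\mathbb E\operatorname{tr}G_M-d-d\log q-f'(p)=\mathbb E\Gamma_M/p.$$

Combine the last two displays and use $-\log(1-y)\ge y$. ∎

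Call $S$ *normalized* if $\operatorname{tr}(\Theta T(S))=d$. Fixed points are normalized. Among the positive multiples of any $S$, the normalized one minimizes $F$.

Let $\xi_1(M)\le\xi_2(M)\le\dots$ be the eigenvalues of $K_M$, and let $N=\#\{j:\xi_j(M)\le1/d\}$. Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $\Theta$.

**Lemma 5 (Small conditional eigenvalues).** *Let $\Sigma=I$ and let $S$ be normalized. Then:*

*(i) $\xi_j(M')\le\xi_j(M)$ whenever $M\subseteq M'$ and $j\le|M|$.*

*(ii) $\theta_j\le d/b_j$ for all $j$, and $\theta_j\le d^5$ for $j>\nu(S)$.*

*(iii) With $\xi_j=\xi_j(M)$,*

$$
F(S)-d\log q\ge\frac qp\,\mathbb E\Gamma_M+J-\mathbb E\Bigl[\sum_{j\le N}(1+\log\theta_j)+\sum_{j>N}\psi(\xi_j)\Bigr].\tag{6}
$$

*Proof.* (i) The numbers $1/\xi_j(M)$ are the max–min values of the quotient $z^\top\Theta z\big/\sum_{i\in M}z_i^2\sigma_i^{-2}(M)$ on $\mathbb R^M$. Enlarging $M$ enlarges this space. It also increases every conditional variance, and hence the quotient.

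(ii) We have $\theta_j(\tau_1+\dots+\tau_j)\le\operatorname{tr}(\Theta T(S))=d$. Apply Lemma 1 and Definition 2.

(iii) Write $K_M^{-1}=D^{1/2}\Theta_{MM}D^{1/2}$, where $D=\operatorname{diag}(\sigma_i^2)$. The product of its $N$ largest eigenvalues is at most the corresponding product for $\Theta_{MM}$ times that for $D$ (Horn and Johnson, 1991, Theorem 3.3.4). Interlacing and the inequality $\log\sigma_i^2\le1+\psi(q/\sigma_i^2)$ give

$$\sum_{j\le N}\psi(\xi_j)\le\sum_{j\le N}\log(1/\xi_j)\le\sum_{j\le N}(1+\log\theta_j)+\Gamma_M.$$

Since $\operatorname{tr}K_M=m$, we have $-\log\det K_M=\sum_j\psi(\xi_j)$. Insert this in Lemma 4. ∎

## 2 Proofs

**Proof of Proposition 1.** We have $T(S)\succeq q^d\Sigma$ and $\mathbb E\operatorname{tr}(G_M\Sigma)=\operatorname{tr}(\Theta T(S))$. Hence $F(S)-\log\det T(S)$ is the sum of $\psi$ over the eigenvalues of $\Theta T(S)$. It is nonnegative, and it vanishes at fixed points.

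Next apply (1) to the matrix $T(S)$, using the candidate $y=A_MX$ formed from $S$. This gives $F(T(S))\le\log\det T(S)$.

The gradient of $F$ is $\Theta-\mathbb E[G_M\Sigma G_M]=\Theta(S-T(S))\Theta$. Finally, $F(S)\ge\log\det S+q^d\operatorname{tr}(\Theta\Sigma)-d$, so the sublevel sets of $F$ are compact subsets of the positive definite cone. ∎

**Proof of Proposition 2.** For large $n$, the complete rows have nonsingular covariance, and so does every completion $y_1,\dots,y_n$. Its log determinant is the minimum over $(\mu,S)$ of

$$\log\det S+\frac1n\sum_i(y_i-\mu)^\top\Theta(y_i-\mu)-d,$$

attained at $(\mu_n,S_n)$. Minimizing first over the missing entries gives

$$F_n(\mu,S)=\log\det S+\frac1n\sum_i(x_i-\mu)^\top G_{M_i}(x_i-\mu)-d.$$

The optimal completions are therefore $y_i=\mu+A_{M_i}(x_i-\mu)$ with $(\mu,S)$ minimizing $F_n$, and they are sample fixed points.

Keeping only the complete rows in the sum shows that the sets $\{F_n\le F_n(0,I)\}$ eventually lie in one compact set. By the strong law, applied to each pattern, $F_n$ converges uniformly there to $F(S)+\mu^\top\mathbb E[G_M]\mu$. Since $\mathbb EG_M\succeq q^d\Theta$, the minimizers behave as claimed. The mean squared error also converges uniformly on this set, to a continuous function that equals $R(S)$ at $\mu=0$. ∎

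**Proof of Theorem 1(a).**

*Step 1: $p^2B\le1/9$.* For $1\le i\le h:=\lfloor k/2\rfloor$, we have $\mathbb P(m=i)/\mathbb P(m=i-1)\ge k/i\ge2$. Hence $b_j\ge2^{\min(j-1,h)}q^d$. Also $b_j\ge1/2$ for $j>2k$, by Markov's inequality. Therefore

$$B\le(2+2k\,2^{-h})q^{-d}+2d\le6q^{-d}+2d.$$

The hypothesis gives $p\le e^{-k/2}/\sqrt{300}$. It follows that

$$p^2B\le0.02+2pk\le0.02+\frac4{e\sqrt{300}}<\frac19.$$

*Step 2: the diagonal.* Let $s$ be the smallest eigenvalue of $S$, and let $\bar s=\max_iS_{ii}$. For $i\in O$, row $i$ of $A_M$ is $e_i^\top$. For $i\in M$, its squared norm is at most

$$\|G_M\|(SG_MS)_{ii}=\|G_M\|\bigl(S_{ii}-\sigma_i^2(M)\bigr)\le\|G_M\|(S_{ii}-s).$$

Monotonicity gives $\mathbb E[\|G_M\|;\,i\in M]\le p\,\mathbb E\|G_M\|$. Also $\mathbb EG_M^2=\Theta T(S)\Theta$. Thus, for every $S$,

$$
T(S)_{ii}\le q+p\,\{\operatorname{tr}(\Theta T(S)\Theta)\}^{1/2}(S_{ii}-s).\tag{7}
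$$

At a fixed point the trace equals $\operatorname{tr}\Theta$, which is at most $B$ by Lemma 1. Hence

$$
\bar s-q\le(\bar s-s)/3.\tag{8}
$$

*Step 3: the smallest eigenvalue.* Let $S$ be a fixed point, and let $v$ be a unit eigenvector for $s$. Jensen's inequality for the spectral measure of $S_{OO}$, followed by Hölder's inequality, gives

$$\frac1s=\mathbb E\|G_Mv\|^2\ge\mathbb E\frac{\|v_O\|^6}{(v_O^\top S_{OO}v_O)^2}\ge\frac{q^3}{(q^2s+pq\sum_iv_i^2S_{ii})^2}.$$

The ratio is read as zero when $v_O=0$. Therefore

$$
\sqrt{qs}\le qs+p\bar s.\tag{9}
$$

Suppose that $s=qz^2$ with $0<z<1$. By (8), $\bar s\le q+(q-s)/2$. Then (9) gives $z-z^2\le\frac32p(1-z^2)$, so $z<3p$. This contradicts $z^2\ge s\ge1/B\ge9p^2$.

Hence $s\ge q$, and (8) gives $\bar s\le q$. It follows that $S=qI$.

*Step 4: samples.* Let $(\mu_n,S_n)$ come from sample fixed points. The complete rows keep $\Theta_n=S_n^{-1}$ bounded. Let $\hat\pi_M$ and $\bar x_M$ be the frequency and the mean of the underlying rows with pattern $M$. The equation for the mean is

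$$\sum_M\hat\pi_MG_M(\bar x_M-\mu_n)=0.$$

Multiply by $\mu_n^\top$, and use $G_\varnothing=\Theta_n$ and $0\preceq G_M\preceq\Theta_n$. This gives

$$\hat\pi_\varnothing\|\Theta_n^{1/2}\mu_n\|\le\max_M\|\Theta_n^{1/2}\bar x_M\|\to0.$$

We have $\Theta_n^{1/2}A_M=Q_M\Theta_n^{1/2}$, where $Q_M=S_n^{1/2}G_MS_n^{1/2}$ is an orthogonal projector. The equation for the covariance and the strong law therefore give $\Theta_n^{1/2}T(S_n)\Theta_n^{1/2}\to I$.

By Lemma 1, $\operatorname{tr}(\Theta_nT(S_n)\Theta_n)\le(1+o(1))B$. Now (7) yields

$$(1-o(1))(S_n)_{ii}\le q+(1/3+o(1))(S_n)_{ii}.$$

Thus $S_n$ is bounded as well. Each of its limit points is a fixed point of $T$, and hence equals $qI$. ∎

**Proof of Theorem 1(b).** Let $v=d^{-1/2}(1,\dots,1)^\top$ and $S_s=I-(1-s)vv^\top$, for $0<s\le s_0:=qp^2/12$. By permutation symmetry, $T(S_s)$ has an eigenvalue $\alpha(s)$ on $v$ and a single eigenvalue $\beta(s)$ on $v^\perp$.

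Put $u=m/d$. Since $(S_s)_{OO}v_O=\{u+s(1-u)\}v_O$, we obtain

$$
\alpha(s)=\mathbb E\frac{s^2(1-u)}{\{u+s(1-u)\}^2},\qquad
\operatorname{tr}T(S_s)-qd=\mathbb E\frac{(1-s)^2u(1-u)}{\{u+s(1-u)\}^2}\in[0,d].\tag{10}
$$

We have $\mathbb E[m^{-2};m\ge1]\le6\,\mathbb E\{(m+1)(m+2)\}^{-1}\le6/k^2$. The hypothesis gives $q^d\le qs_0/2$. Hence

$$q^d\le\alpha(s)\le q^d+6s^2/p^2\le qs_0,\qquad q\le\beta(s)\le2d/(d-1).$$

The continuous function $\alpha/\beta$ thus exceeds $s$ near zero, and it is at most $s_0$ at $s_0$. So $\alpha(s)/\beta(s)=s$ for some $s\in(0,s_0]$, and $\beta(s)S_s$ is a fixed point. Changing the signs of coordinates gives $2^{d-1}$ distinct fixed points with the same risk.

For $\Sigma=I$ and every $S$,

$$
R(S)=1+\{\operatorname{tr}T(S)-qd\}/k.\tag{11}
$$

If $p\to0$, the hypothesis forces $k\to\infty$. Then $u/p\to1$ in probability and $s/p\to0$. Fatou's lemma in (10) gives $\operatorname{tr}T(S_s)-qd\ge(1-o(1))/p$, and (11) completes the proof. ∎

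**Proof of Theorem 2.** Put $\nu=\nu(S)$ and $x=\min(\nu,k)$. By Lemma 1 and Definition 2,

- $\tau_j\ge b_j/d$ for $j\le\nu$;
- $\tau_j\ge d^{-4}$ for $\nu<j\le2k$;
- $\tau_j\ge1-k/j\ge e^{-2k/j}$ for $j>2k$.

Proposition 1 and (4) then give

$$F(S)-\log\det\Sigma\ge\sum_j\log\tau_j\ge-\int_0^xg-O(k\log d).$$

Compare this with Lemma 3. If $F(S)\le\min F+cd$, then

$$
\int_0^xg\ge\Phi_*-cd-O(k\log d)-o(d).\tag{12}
$$

Take $c\le\kappa/2$. By (5) and $d\le k^2$, the right side is at least $\kappa k^2/3$ for large $d$. Since $g\le2k$, we obtain $\nu\ge\kappa k/6$.

By (5), $\log(k/\Delta)\le\ell/3$. Also $k\log d=O(d\ell)$: if $p\ge d^{-1/4}$ then $\log d\le2\ell$, and otherwise $p\log d$ is bounded. If $x<x_*$, then (3) and (12) give

$$\frac{(k-x)^3-\Delta^3}{6k}\le\int_x^{x_*}g\le d\log(k/\Delta)+O(d+k\log d)=O(d\ell).$$

Hence $k-\nu\le C(kd\ell)^{1/3}$. If $x\ge x_*$, the same bound follows from (5).

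Inserting both bounds on $\nu$ in Lemma 2 gives $R(S)\ge c'\lambda_{\min}(\Sigma)\,d/(kd\ell)^{1/3}$ for some $c'>0$. This is the claimed bound after decreasing $c$. ∎

**Proof of Theorem 3(a).** A minimizer is a fixed point, so it is normalized and (6) applies. By Lemma 5(i), for $t\ge p$,

$$\|K_{M_t}-I\|_F^2\ge\sum_j(1-\xi_j)_+^2+\mathbf 1\{M_t=M\}\sum_j(\xi_j-1)_+^2.$$

Since $\mathbb P(M_t=M\mid M)\ge\{(1-t)/q\}^d$, it follows that

$$J\ge w\,\mathbb E\sum_j(1-\xi_j)_+^2+w'\,\mathbb E\sum_j(\xi_j-1)_+^2.$$

Here, for large $d$,

$$w=\frac1p-1+\log p\ge\sqrt d,\qquad w'=q^2\int_0^1\frac{(1-u)^{d+1}}{(p+qu)^2}\,du\ge\frac{q^2}{(d+2)(p+1/d)^2}\ge\frac34.$$

The first bound on $w'$ is Jensen's inequality for the $\mathrm{Beta}(1,d+2)$ law.

We compare this with the terms subtracted in (6), one eigenvalue at a time. The ratio $\psi(\xi)/(1-\xi)^2$ is decreasing and tends to $1/2$ at $\xi=1$.

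- If $\xi_j\le1/d$, Lemma 5(ii) gives $1+\log\theta_j\le1+\log d+d\log(1/q)\le(1-\varepsilon+o(1))\sqrt d$. The contribution to $J$ is at least $(1-1/d)^2\sqrt d$.
- If $1/d<\xi_j<1$, then $\psi(\xi_j)\le4(\log d)(1-\xi_j)^2$. The contribution to $J$ is at least $\sqrt d\,(1-\xi_j)^2$.
- If $\xi_j\ge1$, then $\psi(\xi_j)\le\frac12(\xi_j-1)^2$. The contribution to $J$ is at least $\frac34(\xi_j-1)^2$.

Therefore, for large $d$,

$$F(S)\ge d\log q+\frac qp\,\mathbb E\Gamma_M+\frac14\,\mathbb E\|K_M-I\|_F^2.$$

Since $F(qI)=d\log q$, a minimizer has $\Gamma_M=0$ and $K_M=I$ for every $M$. For $M=\{1,\dots,d\}$ we have $C_M=S$, so $S=qI$. ∎

**Proof of Theorem 3(b).** Here $k\log d=o(d)$. Take any $S$ and normalize it. This does not increase $F$, and it changes neither $R$ nor $\nu$.

Put $N'=\min(N,\nu)$ and $x=\min(\mathbb EN',k-1)$, so that $x\le\nu$. We have $\mathbb EN'<k$, because $N<m$ whenever $m\ge1$.

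By Lemma 5(ii), the first sum in (6) is at most $L(N')+O(m\log d)$. The second is at most $m(1+\log d)$. By the concavity of $L$ and (4), their total expectation is at most

$$\int_0^xg+O(k\log d).$$

To bound $J$, we use the argument behind the Welch (1974) bound; see Haikin, Zamir and Gavish (2018) for other versions with erasures. By Lemma 5(i), $K_{M_t}$ has at least $N'$ eigenvalues not exceeding $1/d$. Its trace is $|M_t|$, so the other $|M_t|-N'$ eigenvalues must make up their deficit. Two applications of the Cauchy–Schwarz inequality give

$$\frac{\mathbb E\|K_{M_t}-I\|_F^2}{(1-1/d)^2}\ge\mathbb E\Bigl[N'+\frac{N'^2}{|M_t|-N'}\Bigr]\ge\frac{td\,\mathbb EN'}{td-\mathbb EN'}\ge\frac{tdx}{td-x},$$

where $0/0$ is read as zero. With $a=x/d$,

$$\int_p^1\frac{1-t}{t^2}\,\frac{tdx}{td-x}\,dt=d\Bigl[\log\frac p{p-a}+a\log(p-a)+(1-a)\log(1-a)\Bigr].$$

Since $p-a\ge1/d$, we obtain $J\ge-d\log(1-x/k)-O(k\log d)$. Also $d\log q\ge-2k$. Thus (6) yields

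$$
F(S)\ge-\Phi(x)-O(k\log d).\tag{13}
$$

Together with Lemma 3, this proves $\min F=-\Phi_*+o(d)$.

Suppose now that $F(S)\le\min F+o(d)$. The function $g$ is decreasing and $g(x_*)=d/\Delta$. Hence (13) gives

$$o(d)\ge\Phi_*-\Phi(x)\ge d\Bigl[\frac{x_*-x}\Delta-\log\frac{k-x}\Delta\Bigr]=d\,\psi\Bigl(\frac{k-x}\Delta\Bigr).$$

It follows that $k-x=(1+o(1))\Delta$ and $\nu\ge x_*-o(\Delta)$. By (5), $\rho$ is bounded away from zero and $\Delta\to\infty$. So $\nu\ge(1-o(1))\rho k$, and Lemma 2 gives

$$R(S)\ge(1-o(1))\frac{x_*}{p\Delta}=(1-o(1))\frac\rho{p(1-\rho)}.$$

Finally, the matrix from Lemma 3 has $F(S)\le\min F+o(d)$ and $\operatorname{tr}T(S)\le(1+o(1))\,d/(1-\rho)$. By (11), its risk is at most $(1+o(1))\rho/\{p(1-\rho)\}$. ∎
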